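# On the Convergence of Inexact Newton-like Iterations with Varying Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend a semilocal theorem of Argyros on projected inexact Newton-like iterations, and allow the projection to change freely at each step. In a real Hilbert space, let $F'(x_0)=I$, let $F'$ be $L$-Lipschitz on the ball of radius $1/L$ about $x_0$, and let $h=L\|F(x_0)\|$. If $h\le 1/5$, undamped least-squares steps on arbitrary closed subspaces converge to a zero of $F$ exactly when a series of squared cosines diverges. The same holds for Galerkin steps if $F$ is a gradient and $h\le 9/32$. Both constants are optimal, and Galerkin steps admit no positive constant without the gradient assumption. In a separable space, one fixed sequence of lines serves for all these equations. A more general Galerkin theorem for gradients allows a nondifferentiable term, approximate derivatives and inexact steps.

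*Mathematics Subject Classification.* 65J15, 47J25, 65H10.

*Key words and phrases.* Newton-like method, projection method, Kantorovich condition, optimal constant.

## 1. Introduction

Our subject is the iteration

$$x_{n+1}=x_n+y_n,\qquad P_nA(x_n)y_n=-H(x_n)+r_n,\qquad n\ge0, \tag{1}$$

for the equation

$$H(x):=F(x)+G(x)=0 \tag{2}$$

in a ball of a Banach space $E$. The operator $F$ is differentiable, $G$ need not be, $A(x)$ is a linear approximation of $F'(x)$, and the $P_n$ are projections. When $P_n$ has rank $N$ and $y_n$ is sought in its range, a step requires only a linear system of order $N$.

Building on Moret [11] and on Chen and Yamamoto [4], Argyros [1] studied a fixed projection $P_n=P$. His main result, Theorem 2, assumes a bound on the linearization error, the existence of a root of a scalar majorant, and

$$\|y_n\|\le \bar s_n\le\sigma_n\|PH(x_n)\|,\qquad \|Pr_n\|\le\mu_n\bar s_n/\sigma_n. \tag{3}$$

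Here $(1-\mu_n)/\sigma_n$ is positive and nondecreasing, and $\liminf\sigma_n>0$. The theorem asserts that the limit $x^*$ solves (2), but its proof gives only $PH(x^*)=0$, and no more is true. For example, in $\mathbb R^2$ take $P(\xi,\eta)=(\xi,0)$, $F(x)=x-(1,1)$, $G=0$, $A=I$ and $x_n=(1-2^{-n},0)$. The hypotheses hold with $\bar s_n=2^{-n-1}$ and $\sigma_n=\mu_n=1/2$, yet the limit is $(1,0)$.

To solve (2) by small linear systems one must therefore vary the projection. The later semilocal theorems of Guo [8], Shen and Li [14], and Ferreira and Svaiter [6] do not cover an arbitrary choice, because they control the whole linear residual by forcing terms. For instance, in the Lipschitz case [6] admits a relative residual $\theta$ when the Kantorovich parameter satisfies $h\le\frac12\left(\frac{1-\theta}{1+\theta}\right)^2$. This bound vanishes as $\theta\to1$, whereas a step on a prescribed subspace can have relative residual arbitrarily close to $1$.

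Other work on subspace steps uses line searches [3], damping [7], cubic regularization [9], or subspace minimization with a stable decomposition [15]. Descent in some small neighborhood of a regular solution is a routine consequence of estimates of that kind. We have not found the exact Kantorovich condition for undamped steps in the literature, and we determine it here. Our results are as follows.

- Theorem 1, in Banach spaces, contains the valid convergence assertion of [1, Theorem 2]. It adds a quadratic residual test, which least-squares steps in Hilbert space satisfy automatically.
- Theorem 2 treats (1) with arbitrary orthogonal projections when $H$ is a gradient in a Hilbert space. Under a scalar criterion, it gives a necessary and sufficient condition for convergence to a solution of (2) itself.
- For $G=0$ and $A=F'$, Theorem 3 gives the constants $1/5$ and $9/32$, and their analogues for every relaxation parameter in $(0,2)$. Theorem 5 shows that all of them are optimal.
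- Under the same Hilbert space hypotheses, Theorem 4 proves norm convergence for sweeps chosen in advance. Each step may consist of one scalar equation.

Confinement to level sets is a classical device for relaxation methods [12, 13]. The series conditions below are of the type used by Zoutendijk [17] and by Eisenstat and Walker [5]. The proof of Theorem 4 adapts an argument of Jones [10] and Temlyakov [16] for greedy algorithms.

## 2. Convergence Theorems

All spaces are real. We write $U(z,\rho)$ and $\bar U(z,\rho)$ for open and closed balls, and put $s_n=\|y_n\|$. Conditions on $y_n$ are imposed as long as $x_n$ lies in the given ball; that it always does is part of each conclusion. The starting point is not a zero. If an iterate is a zero, the process stops, and the series $\sum d_n$ and $\sum\gamma_n^2$ below are then counted as divergent.

We begin with a scalar fact needed for Theorem 2.

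**Proposition.** *Let $0<\lambda<2$, $\kappa=(2-\lambda)/\lambda$ and $a>0$. Let $w\ge0$ be continuous and nondecreasing on $[0,\infty)$, with $w(0)<a\kappa$. Put*

$$W(t)=\int_0^t(t-\theta)w(\theta)\,d\theta,\qquad \psi(s,t)=a\Big(\frac{st}{\lambda}-\frac{t^2}{2}\Big)-W(t),\qquad D(s)=\max_{0\le t\le s}\psi(s,t).$$

*Then $D$ is continuous and positive on $(0,\infty)$, and $\chi(t)=\psi(t,t)/t^2$ is nonincreasing. If $\psi(S,S)\ge0$ for some $S>0$, then $\chi>0$ on $(0,S)$.*

**Proof.** The function $\psi$ is continuous, and $\psi(s,t)>0$ for small $t>0$. This proves the assertion about $D$. Next,

$$\chi(t)=\frac{a\kappa}2-\int_0^1(1-\theta)w(t\theta)\,d\theta,$$

so $\chi$ is nonincreasing and $\chi(0+)>0$.

Suppose $\chi(t)\le0$ for some $t<S$. Then $\chi(t)=\chi(S)=0$, and hence $w(t\theta)=w(S\theta)$ for $0\le\theta\le1$. Taking $\theta=(t/S)^k$, $k=0,1,\dots$, gives $w(S)=w(0)$. Thus $\chi(S)=\chi(0+)>0$, a contradiction. ∎

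In the first theorem $K$ may be $H$, or $PH$ with $A$ replaced by $PA$.

**Theorem 1.** *Let $K$ be a continuous map of $\bar U=\bar U(z,\rho)\subset E$ into a Banach space. Let $A(x)$ be linear, with $m\|y\|\le\|A(x)y\|\le M\|y\|$ for $x\in\bar U$, where $m\ge0$. Suppose that for $x,x+y\in\bar U$*

$$\|K(x+y)-K(x)-A(x)y\|\le\int_0^{\|y\|}B(\|x-z\|+\theta)\,d\theta+\frac L2\|y\|^2, \tag{4}$$

*where $L\ge0$ and $B\ge0$ is nondecreasing on $[0,\infty)$. For $x_{n+1}=x_n+y_n$ put*

$$R_n=\|K(x_n)\|,\qquad e_n=K(x_n)+A(x_n)y_n,\qquad d_n=1-\|e_n\|/R_n,$$

*and assume that, for some $\alpha,\kappa\ge0$,*

$$\alpha s_n+\frac{\kappa\|A(x_n)y_n\|^2}{2R_n}\le d_nR_n. \tag{5}$$

*Let $\|x_0-z\|\le T<\rho$, $b=R_0$ and $f(t)=b+\int_T^t(B(\theta)-\alpha)\,d\theta$.*

(a) *Suppose that $Lb\le\kappa m^2$ and that $f$ has a zero in $(T,\rho]$, the least being $t^*$. Then the iterates remain in $\bar U$, $\sum s_n\le t^*-T$, and $x_n$ converges. The limit is a zero of $K$ if $\sum d_n=\infty$.*

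(b) *Suppose instead that $Lb\le q\kappa m^2$ and $B\le q\alpha$ for some $0\le q<1$, and that $\|K(x)\|>f(\rho)$ whenever $\|x-z\|=\rho$. Then the iterates remain in $U(z,\rho)$,*

$$R_{n+1}\le\big(1-(1-q)d_n\big)R_n,\qquad \sum_n\Big(\alpha s_n+\frac{\kappa m^2}{2b}s_n^2\Big)\le\frac b{1-q}, \tag{6}$$

*and $R_n\to0$ if and only if $\sum d_n=\infty$.*

**Proof.** Put $T_n=T+\sum_{j<n}s_j$, so that $\|x_n-z\|\le T_n$. Assume inductively that $x_n$ lies in the asserted ball and that $0<R_n\le\min\{b,f(T_n)\}$. In case (a) assume also that $T_n\le t^*$.

If $0\le\tau\le1$ and $x_n+\tau y_n\in\bar U$, then (4) bounds $\|K(x_n+\tau y_n)\|$ by

$$Q(\tau)=(1-\tau)R_n+\tau\|e_n\|+\int_0^{\tau s_n}B(T_n+\theta)\,d\theta+\frac L2\tau^2s_n^2.$$

In both cases $Ls_n^2\le\kappa\|A(x_n)y_n\|^2/R_n$. Hence (5) gives

$$Q(\tau)\le R_n+f(T_n+\tau s_n)-f(T_n)\le f(T_n+\tau s_n). \tag{7}$$

(a) The convex function $f$ decreases on $[T,t^*]$. If $T_{n+1}>t^*$, choose $\tau<1$ with $T_n+\tau s_n=t^*$. Then (7) gives $Q(\tau)\le0$, although $Q(\tau)\ge(1-\tau)R_n>0$. So $T_{n+1}\le t^*$ and $x_{n+1}\in\bar U$. By (7), $R_{n+1}\le\min\{R_n,f(T_{n+1})\}$, which closes the induction.

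Thus $\sum s_n\le t^*-T$, and $x_n$ converges. Since $d_nR_n\le Ms_n$ is summable and $R_n$ is nonincreasing, $\sum d_n=\infty$ forces $R_n\to0$.

(b) Now $f$ is nonincreasing on $[T,\infty)$. If a point $x_n+\tau y_n$ lay on the sphere $\|x-z\|=\rho$, we would have $T_n+\tau s_n\ge\rho$. By (7), $\|K\|\le f(\rho)$ at that point, contrary to hypothesis. So $x_{n+1}\in U(z,\rho)$, and (7) closes the induction.

By (4) and (5), $\|K(x_{n+1})-e_n\|\le qd_nR_n$. Therefore

$$\big(1-(1+q)d_n\big)R_n\le R_{n+1}\le\big(1-(1-q)d_n\big)R_n.$$

These inequalities prove the equivalence. Summing $(1-q)d_nR_n\le R_n-R_{n+1}$ and using (5) completes the proof of (6). ∎

We turn to the main result for (1). In a Hilbert space, $V_n$ will denote an arbitrary closed subspace and $P_n$ the orthogonal projection onto it. We take $y_n\in V_n$ and require, for some $\lambda\in(0,2)$ and some constant $C$,

$$\langle r_n,y_n\rangle\le\Big(1-\frac1\lambda\Big)\langle A(x_n)y_n,y_n\rangle,\qquad \|P_nr_n\|\le Cs_n. \tag{8}$$

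The constant $C$ need not be small, and $(I-P_n)r_n$ is unrestricted. When the $A(x)$ are uniformly bounded, (8) holds for the *Galerkin step with relaxation $\lambda$*,

$$y_n\in V_n,\qquad P_nA(x_n)y_n=-\lambda P_nH(x_n). \tag{9}$$

For coercive $A(x_n)$ this step exists by the Lax–Milgram lemma. The undamped step is $\lambda=1$.

**Theorem 2.** *Let $E$ be a Hilbert space, and let $H=F+G$ be the continuous gradient of a functional $\Phi$ on $\bar U=\bar U(x_0,\rho)$. Let $\lambda,\kappa,a,w$ be as in the Proposition, with $w(0)<a$ as well. Suppose that $\|A(x)\|\le M$ on $\bar U$, that $\|H(x_0)\|\le b$, and that*

$$\|H(x+y)-H(x)-A(x)y\|\le\int_0^{\|y\|}w(\theta)\,d\theta\qquad(x,x+y\in\bar U). \tag{10}$$

*For unit vectors $u$, suppose that $\langle A(x_0)u,u\rangle\ge a_0$ and that $\langle A(x)u,u\rangle>a$ for $x\in U(x_0,\rho)$. Put $g(t)=-bt+a_0t^2/2-W(t)$, and assume that for some $S>0$*

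$$g(\rho)\ge0,\qquad \psi(S,S)\ge0,\qquad D(S)\ge-\min_{[0,\rho]}g. \tag{11}$$

*Then (2) has exactly one solution $x^*$ in $\bar U$. For every choice of the subspaces $V_n$, every iteration (1) with $y_n\in V_n$ that satisfies (8) remains in $U(x_0,\rho)$, and $\sum s_n^2<\infty$.*

*With $\gamma_n=\|P_nH(x_n)\|/\|H(x_n)\|$, we have $x_n\to x^*$ if and only if $\sum\gamma_n^2=\infty$. Moreover, there are $c_1,c_2>0$, independent of $n$, such that*

$$\|x_n-x^*\|\le c_1\exp\Big(-c_2\sum_{j<n}\gamma_j^2\Big). \tag{12}$$

**Proof.** Divide a segment in $U(x_0,\rho)$ into $k$ equal parts, apply (10) to each, and let $k\to\infty$. This shows that $H$ is strongly monotone with constant $\nu=a-w(0)$ and Lipschitz with constant $\Lambda=M+w(0)$. Both properties extend to $\bar U$. So $\Phi$ is strongly convex and attains its minimum over $\bar U$ at a point $x^*$.

Integrating (10) from $x_0$ gives

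$$\Phi(x)-\Phi(x_0)\ge g(\|x-x_0\|).$$

In particular $\Phi\ge\Phi(x_0)$ on the boundary sphere. As $H(x_0)\ne0$, we have $\Phi(x^*)<\Phi(x_0)$. Hence $x^*$ is an interior point, and it is the unique zero of $H$. Put $\Delta_n=\Phi(x_n)-\Phi(x^*)$. By (11), $\Delta_0\le D(S)$.

Suppose that $x_n\in U(x_0,\rho)$, $\Delta_n\le\Delta_0$ and $s_n>0$. Write $u=y_n/s_n$ and $a_n=\langle A(x_n)u,u\rangle>a$. From (1) and (8),

$$\langle H(x_n),u\rangle\le-a_ns_n/\lambda. \tag{13}$$

For $0<t\le s_n$ with $x_n+tu\in\bar U$, it follows from (10) that

$$\Phi(x_n+tu)-\Phi(x_n)\le-a_n\Big(\frac{s_nt}\lambda-\frac{t^2}2\Big)+W(t)<-\psi(s_n,t). \tag{14}$$

If also $t\le S$, then $\psi(s_n,t)\ge\psi(t,t)\ge0$, so $x_n+tu$ is not on the sphere. Thus $x_n+tu\in U(x_0,\rho)$ for all $0\le t\le\min\{s_n,S\}$.

We claim that

$$0<s\le S\ \text{ and }\ D(s)\ge\Delta_n\quad\Longrightarrow\quad s_n<s. \tag{15}$$

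Otherwise choose $t\in(0,s]$ with $\psi(s,t)=D(s)$. Since $\psi(s_n,t)\ge\psi(s,t)$, inequality (14) gives $\Phi(x_n+tu)<\Phi(x_n)-D(s)\le\Phi(x^*)$. This is impossible, so (15) holds.

Taking $s=S$, we obtain $s_n<S$, $x_{n+1}\in U(x_0,\rho)$, and

$$\Delta_{n+1}<\Delta_n-\chi(s_n)s_n^2.$$

By induction, all iterates remain in the open ball.

After the first nonzero step, $\Delta_n$ stays below a number smaller than $D(S)$. By (15) and the continuity of $D$, we get $\sup s_n<S$. The Proposition then supplies $\varepsilon>0$ with

$$\Delta_n-\Delta_{n+1}\ge\varepsilon s_n^2\qquad(n\ge0).$$

In particular, $\sum s_n^2<\infty$.

By (1), (8) and (13),

$$as_n/\lambda\le\|P_nH(x_n)\|\le(M+C)s_n. \tag{16}$$

Convexity gives $\Delta_n-\Delta_{n+1}\le\|P_nH(x_n)\|s_n$. The quantities $\Delta_n$, $\|H(x_n)\|^2$ and $\|x_n-x^*\|^2$ are comparable, with constants depending on $\nu$ and $\Lambda$. Consequently there are $c,c'>0$ with

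$$(1-c'\gamma_n^2)\Delta_n\le\Delta_{n+1}\le(1-c\gamma_n^2)\Delta_n.$$

This proves the equivalence and (12). ∎

Now let $G=0$ and $A=F'$, and assume the normalized Kantorovich hypotheses

$$F'(x_0)=I,\qquad \|F'(x)-F'(x')\|\le L\|x-x'\|\ \text{ on }U(x_0,1/L),\qquad L\|F(x_0)\|\le h, \tag{17}$$

with $L>0$. The normalization is obtained by replacing $F$ with $F'(x_0)^{-1}F$. For a gradient with coercive $F'(x_0)$, one also passes to the inner product $\langle F'(x_0)\cdot,\cdot\rangle$.

In a Hilbert space, let $\Pi_n$ be the orthogonal projection onto $F'(x_n)V_n$. The *least-squares step with relaxation $\lambda$* is

$$y_n\in V_n,\qquad F'(x_n)y_n=-\lambda\Pi_nF(x_n). \tag{18}$$

For this step we put $\gamma_n=\|\Pi_nF(x_n)\|/\|F(x_n)\|$. When $\lambda=1$, it minimizes $\|F(x_n)+F'(x_n)y\|$ over $V_n$, as in Newton–GMRES. Define

$$h_1(\lambda)=\frac{2-\lambda}{8-3\lambda},\qquad h_2(\lambda)=\frac{3(2-\lambda)(4-\lambda)}{8(3-\lambda)^2}.$$

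Thus $h_1(1)=1/5$ and $h_2(1)=9/32$.

**Theorem 3.** *Assume (17).*

(a) *Let $E$ be a Banach space, $\kappa>0$ and $h\le\kappa/(1+4\kappa)$. If (5) holds with $K=F$, $A=F'$ and $\alpha=0$, then the iterates remain in $U(x_0,1/L)$ and $\sum s_n^2<\infty$. They converge to a zero of $F$ if and only if $\sum d_n=\infty$.*

(b) *Let $E$ be a Hilbert space and $0<\lambda<2$. Use either the steps (18), with $h\le h_1(\lambda)$, or the steps (9), with $F$ a gradient and $h\le h_2(\lambda)$. For arbitrary $V_n$, the iterates exist, remain in $U(x_0,1/L)$, and satisfy $\sum s_n^2<\infty$. They converge to a zero $x^*$ of $F$ if and only if $\sum\gamma_n^2=\infty$, and (12) holds.*

**Proof.** By scaling, assume $L=1$. We may also increase $h$ to the stated bound.

(a) Put $m=\sqrt{1-4h}$ and $\rho=1-m$. Then $\kappa m^2=h$ and $\rho-\rho^2/2=2h$. On $\bar U(x_0,\rho)$ we have $\|F'(x)-I\|\le1-m$. On its boundary,

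$$\|F(x)\|\ge\rho-\rho^2/2-h=h.$$

Let $\delta=\sqrt{1-2h}$. The map $x\mapsto x-F(x)$ is a contraction of $\bar U(x_0,1-\delta)$ into itself, so $F$ has a zero $x^*$ there. Also

$$m\|x-x^*\|\le\|F(x)\|\le2\|x-x^*\|\qquad\text{on }\bar U(x_0,\rho).$$

Null steps have $d_n=0$ and change nothing, so we may suppose $y_0\ne0$. Then $s_0\le R_0+\|e_0\|\le2h<\rho$. Since $R_0\le h<\kappa$,

$$R_1\le R_0-\frac{\kappa s_0^2}{2R_0}+\frac{s_0^2}2<h.$$

Apply Theorem 1(b) with center $x_0$, starting point $x_1$, $T=s_0$, $\alpha=B=0$ and $q=R_1/h$. Its boundary condition holds because $f\equiv R_1<h$. This proves (a).

(b) Put $\kappa=(2-\lambda)/\lambda$. For the step (18), orthogonality gives

$$R_n^2-\|e_n\|^2=\kappa\|F'(x_n)y_n\|^2=\lambda(2-\lambda)\gamma_n^2R_n^2.$$

Dividing by $R_n+\|e_n\|$, which lies between $R_n$ and $2R_n$, yields (5) with $\alpha=0$ and

$$\tfrac12\lambda(2-\lambda)\gamma_n^2\le d_n\le\lambda(2-\lambda)\gamma_n^2.$$

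Since $h_1(\lambda)=\kappa/(1+4\kappa)$, the result follows from (a) and (6).

For the step (9), use Theorem 2 with

$$w(\theta)=\theta,\qquad a_0=1,\qquad \rho=S=\frac{3\kappa}{1+3\kappa},\qquad a=1-\rho,\qquad b=\frac{\rho(3-\rho)}6=h_2(\lambda).$$

Then $g(\rho)=\psi(\rho,\rho)=0$. The cubics $\psi(\rho,t)$ and $-g(\rho-t)$ both vanish at $t=0$ and $t=\rho$, and they have the same coefficients of $t^2$ and $t^3$. Hence they coincide, and (11) holds. ∎

The numbers $\gamma_n$ depend on the iterates. The next condition involves only the subspaces, and needs no basis or stable decomposition.

**Theorem 4.** *Assume the hypotheses of Theorem 2 or of Theorem 3(b), and let $\bigcup V_n$ have dense span. Suppose there are indices $0=n_1<n_2<\cdots$ and a nondecreasing sequence $N_k\ge n_{k+1}-n_k$ such that*

$$\sum_k\frac1{kN_k}=\infty,$$

*and such that every $V_j$ with $j<n_k$ is contained in some $V_n$ with $n_k\le n<n_{k+1}$. Then $x_n\to x^*$ in norm.*

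This covers nested subspaces and cyclic sweeps. If $u_1,u_2,\dots$ have dense span, it also covers the schedule whose $k$-th sweep uses the lines $\mathbb Ru_i$, $1\le i\le\lceil\log(k+1)\rceil$. That schedule is independent of the equation.

**Proof.** Put $J=H$ in the Galerkin case, and $J(x)=F'(x)^*F(x)$ in the least-squares case. The map $J$ is bounded and Lipschitz on $\bar U(x_0,\rho)$. We first show that, for some $c,C_1>0$,

$$\|P_nJ(x_n)\|\le C_1s_n,\qquad \langle J(x_n),x_n-x^*\rangle\ge c\|x_n-x^*\|^2. \tag{19}$$

In the Galerkin case these are (16) and strong monotonicity.

In the least-squares case, $P_nJ(x_n)=-\lambda^{-1}P_nF'(x_n)^*F'(x_n)y_n$, which gives the first inequality. For the second, use the notation of the proof of Theorem 3(a) and put $v=x_n-x^*$. For $0\le\tau\le1$ we have $\|F'(x^*+\tau v)-I\|\le1-(1-\tau)\delta$, so $R_n\ge\delta\|v\|/2$. Therefore

$$\|F'(x_n)v-F(x_n)\|\le\frac{\|v\|^2}2\le\frac{2R_n^2}{\delta^2}\le\frac{2h}{1-2h}R_n.$$

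It follows that $\langle J(x_n),v\rangle\ge\frac{1-4h}{1-2h}R_n^2$. Since $h<1/4$, this proves (19).

Let $\ell_k=\sum_{n_k\le n<n_{k+1}}s_n$ and $\beta_k=\ell_k/\sqrt{N_k}$. Then $\sum\beta_k^2\le\sum s_n^2<\infty$. By the monotonicity of $N_k$ and the inequalities of Cauchy–Schwarz and Hardy,

$$\sum_k\frac{\ell_k(\ell_1+\dots+\ell_k)}{kN_k}\le\sum_k\beta_k\frac{\beta_1+\dots+\beta_k}{k}\le2\sum_k\beta_k^2<\infty.$$

Hence $\ell_k(\ell_1+\dots+\ell_k)\to0$ along a subsequence, and $\ell_k\to0$ along it too.

For $j<n_k$, choose $n$ in the $k$-th sweep with $V_j\subset V_n$. By (19) and the Lipschitz property of $J$,

$$\|P_jJ(x_{n_k})\|\le\|P_nJ(x_{n_k})\|\le C_2\ell_k.$$

By boundedness and density, $J(x_{n_k})\to0$ weakly along the subsequence. Since $x_{n_k}-x_0=\sum_{j<n_k}y_j$ with $y_j\in V_j$, we obtain along it

$$\langle J(x_{n_k}),x_{n_k}-x^*\rangle\le C_2\ell_k(\ell_1+\dots+\ell_k)+\langle J(x_{n_k}),x_0-x^*\rangle\longrightarrow0.$$

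By (19), a subsequence of the iterates tends to $x^*$. As $\Delta_n$, respectively $R_n$, is nonincreasing, the whole sequence does. ∎

Finally, we show that Theorem 3 is optimal.

**Theorem 5.** *Let $0<\lambda<2$. In each of the following cases there are a quadratic map $F$ of the Euclidean plane satisfying (17) with $L=1$, and lines $V_n$, for which the iterates stay in $U(x_0,1)$ and $\inf\gamma_n>0$, but $x_n$ does not converge:*

(a) *the steps are (18) and $h>h_1(\lambda)$;*

(b) *the steps are (9), $F$ is a gradient and $h>h_2(\lambda)$;*

(c) *the steps are (9), $F$ is not required to be a gradient, and $h>0$.*

**Proof.** Since (17) is an inequality, we may decrease $h$ within the stated range. The step on a line $\mathbb Ru$ is

$$x\longmapsto x-\lambda\frac{\langle J(x),u\rangle}{\langle Q(x)u,u\rangle}u, \tag{20}$$

where $(J,Q)=(F'^*F,F'^*F')$ in case (a), and $(J,Q)=(F,F')$ otherwise.

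At points of $U(x_0,1)$ where $J\ne0$, let $u_0$ be $J/\|J\|$ rotated through a right angle. Take $u=u_0\cos\varepsilon-(J/\|J\|)\sin\varepsilon$. Then (20) becomes a smooth map

$$\Sigma_\varepsilon(x)=x+\varepsilon X(x)+O(\varepsilon^2),\qquad X=\frac{\lambda\|J\|}{\langle Qu_0,u_0\rangle}u_0. \tag{21}$$

For small $\varepsilon>0$, the cosine $\gamma$ of this step is positive.

In cases (a) and (b), $J$ is the gradient of $\|F\|^2/2$ and of $\Phi$, respectively. In our examples the level curve through $x_0$ will be a closed regular curve $\Gamma\subset U(x_0,1)$, so the flow of $X$ runs around it. By the convergence of Euler's method, the $N$-fold iterate $\Sigma_{t/N}^N(x_0)$ tends to this flow uniformly on bounded $t$-intervals. For large $N$ it is also continuous in $t$. The intermediate value theorem therefore gives the following fact.

$(*)$ If a continuous function takes both signs on a compact arc of $\Gamma$, then finitely many steps with $\gamma>0$ lead from $x_0$, within $U(x_0,1)$, to a zero of that function arbitrarily near the arc.

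(a) Identify the plane with $\mathbb C$. Take $h_1(\lambda)<h<1/4$ and

$$F(\zeta)=\tfrac12(\zeta^2-\delta^2),\qquad \delta^2=1-2h,\qquad x_0=1.$$

The curve $\Gamma$ is $\zeta=\sqrt{\delta^2+2he^{i\varphi}}$, and $|\zeta-1|\le4h<1$ on it. Along its upper half, $|\zeta|^2$ runs from $1$ to $1-4h$.

Put $c=\lambda\delta^2/(4-\lambda)<1$. The inequality $h>h_1(\lambda)$ is equivalent to $c>1-4h$. By $(*)$ we can reach a point $\zeta=\xi+i\eta$ with $|\zeta|^2=c$ and $\eta\ne0$. There the step (20) with $u=i$ equals

$$-i\lambda\eta\,\frac{c+\delta^2}{2c}=-2i\eta.$$

Further steps on this line alternate between $\zeta$ and $\bar\zeta$, with constant $\gamma>0$.

(b) Take $h_2(\lambda)<h<1/3$, $x_0=0$ and $F=\nabla\Phi$, where

$$\Phi(\xi,\eta)=-h\xi+\tfrac12\xi^2-\tfrac16\xi^3+\tfrac12\eta^2.$$

Let $\rho\in(0,1)$ solve $\rho(3-\rho)=6h$. Then $\rho>3(2-\lambda)/(6-2\lambda)$. The curve $\Gamma$ is the part of $\{\Phi=0\}$ with $0\le\xi\le\rho$. On it, $\xi^2+\eta^2=2h\xi+\xi^3/3\le\rho^2$.

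Consider

$$k(x)=\lambda\langle F(x),x\rangle-\langle F'(x)x,x\rangle.$$

On $\Gamma$ near the origin, $k=(\lambda-2)h\xi+O(\xi^2)$, which is negative for small $\xi>0$. At the opposite end,

$$k(\rho,0)=\rho^2\Big(\frac{(3-\lambda)\rho}3-\frac{2-\lambda}2\Big)>0.$$

By $(*)$ we can reach a point $x\ne0$ with $k(x)=0$. The step (20) on $\mathbb Rx$ has $\gamma>0$ and returns exactly to $x_0$. Repeating these steps gives a nonconstant periodic orbit.

(c) Take $F(\zeta)=(\zeta^2-\omega^2)/2$ and $x_0=1$, where $\omega=\sqrt{1-2ih}$ and $h$ is small. Put $v(\zeta)=\log|(\zeta-\omega)/(\zeta+\omega)|$. The set $\Omega=\{|v-v(1)|\le1\}$ is a compact annulus in $U(1,1)$ containing no zero of $F$.

The two choices of rotation in (21) give $X=\pm i\lambda F/\operatorname{Re}\zeta$. Hence, uniformly on $\Omega$,

$$v(\Sigma_\varepsilon(\zeta))-v(\zeta)=\mp\varepsilon\lambda\frac{\operatorname{Im}\omega}{\operatorname{Re}\zeta}+O(\varepsilon^2),\qquad \operatorname{Im}\omega\ne0.$$

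Fix a small $\varepsilon>0$. At each step choose the sign that decreases $v$ if $v\ge v(1)$, and increases it otherwise. The iterates stay in $\Omega$, $\gamma_n=\sin\varepsilon$, and the step lengths are bounded away from zero. ∎

**Remark.**

(a) To recover the convergence assertion of [1, Theorem 2], with the conclusion $PH(x^*)=0$, use Theorem 1(a). Take $K=PH$, replace $A$ by $PA$, and put $z=x_0$, $L=\kappa=m=0$ and $\alpha=(1-\mu_0)/\sigma_0$. In the notation of [1], let $B(t)$ be $B_1(R,t)$ plus the slope of $B_2(R,\cdot)$. Then (4), which is needed only along the steps, is the linearization estimate used there.

Here $e_n=Pr_n$, and (3) implies both (5) and $d_n\ge1-\mu_n\ge\alpha\sigma_n$. Start at $x_1$ with $T=\bar s_0$. Since $R_1\le\mu_0\bar s_0/\sigma_0+\int_0^{\bar s_0}B$, we have $f\le\varphi_0/\sigma_0$ to the right of $T$, where $\varphi_0$ is the majorant of [1]. Thus Theorem 1(a) applies, and $\liminf\sigma_n>0$ can be weakened to $\sum\sigma_n=\infty$.

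(b) Theorem 2 gives an explicit criterion when $G\ne0$. Let $H$ be a gradient on $U(x_0,1/L)$, let $F'$ be $L$-Lipschitz, and let $\|A(x)-I\|\le L\|x-x_0\|$. Suppose that $\sup\|A-F'\|$ and the Lipschitz constant of $G$ have sum at most $\beta<1$. Then, for $\lambda=1$, it suffices that

$$L\|H(x_0)\|\le\tfrac9{32}(1-\beta)^2.$$

Indeed, scale to $L=1$ and take $w(\theta)=\beta+\theta$, $\rho=S=3(1-\beta)/4$, $a=1-\rho$, $a_0=1$ and $b=9(1-\beta)^2/32$. Then $g(\rho)=\psi(\rho,\rho)=0$, and $\psi(\rho,t)+g(\rho-t)=\beta t(\rho-t)$, so (11) holds. We do not claim optimality for $\beta>0$ or for general $w$.

(c) In $L^p$, $1<p\le2$, one has $\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+2(p-1)\|v\|^2$; see [2]. Let $y_n$ minimize $\|F(x_n)+F'(x_n)y\|$ over any closed subspace. The function

$$t\longmapsto\|e_n-tF'(x_n)y_n\|^2-(p-1)t^2\|F'(x_n)y_n\|^2$$

is convex and has a nonnegative right derivative at $0$. Comparing its values at $0$ and $1$ gives (5) with $\alpha=0$ and $\kappa=p-1$. So Theorem 3(a) applies when $h\le(p-1)/(4p-3)$.

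(d) Theorem 4 cannot be obtained by majorizing the steps with a summable sequence, as is done in [1, 6]. Take $F(x)=x-v$ with $v\in\ell^2\setminus\ell^1$, $x_0=0$ and $\lambda=1$, and sweep the coordinate lines. Then (17) holds with arbitrarily small $L$ and $h$, and $x_n\to v$, but $\sum s_n=\sum|v_j|=\infty$. On the other hand, when small forcing terms are enforced, [6] allows larger $h$ than Theorem 3. Theorem 5 shows that this is impossible for arbitrary subspaces.

## References

[1] I. K. Argyros, "On the convergence of some projection methods and inexact Newton-like iterations," *Tamkang J. Math.*, 25, no. 4, (1994).

[2] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 115, (1994), 463–482.

[3] P. N. Brown and Y. Saad, "Convergence theory of nonlinear Newton–Krylov algorithms," *SIAM J. Optim.*, 4, (1994), 297–330.

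[4] X. Chen and T. Yamamoto, "Convergence domains of certain iterative methods for solving nonlinear equations," *Numer. Funct. Anal. Optim.*, 10, (1989), 37–48.

[5] S. C. Eisenstat and H. F. Walker, "Globally convergent inexact Newton methods," *SIAM J. Optim.*, 4, (1994), 393–422.

[6] O. P. Ferreira and B. F. Svaiter, "A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance," *J. Complexity*, 28, (2012), 346–363.

[7] R. M. Gower, D. Kovalev, F. Lieder and P. Richtárik, "RSN: Randomized subspace Newton," arXiv:1905.10874, (2019).

[8] X. Guo, "On semilocal convergence of inexact Newton methods," *J. Comput. Math.*, 25, (2007), 231–242.

[9] F. Hanzely, N. Doikov, P. Richtárik and Yu. Nesterov, "Stochastic subspace cubic Newton method," arXiv:2002.09526, (2020).

[10] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, 15, (1987), 880–882.

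[11] I. Moret, "A Kantorovich-type theorem for inexact Newton methods," *Numer. Funct. Anal. Optim.*, 10, (1989), 351–365.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] S. Schechter, "Iteration methods for nonlinear problems," *Trans. Amer. Math. Soc.*, 104, (1962), 179–189.

[14] W. Shen and C. Li, "Kantorovich-type convergence criterion for inexact Newton methods," *Appl. Numer. Math.*, 59, (2009), 1599–1611.

[15] X.-C. Tai and J. Xu, "Global and uniform convergence of subspace correction methods for some convex optimization problems," *Math. Comp.*, 71, (2002), 105–124.

[16] V. N. Temlyakov, "Weak greedy algorithms," *Adv. Comput. Math.*, 12, (2000), 213–227.

[17] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam, 1970, 37–86.
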